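\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,natbib,setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\onehalfspacing

\title{Fitting a Gaussian Distribution with a Condition Number Constrained Gaussian Mixture: Lower and Upper Bounds on the Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pang, Zhu and Hu (2023) model the random input of a quadratic chance constraint by a Gaussian mixture distribution (GMD) whose components have condition numbers at most $q$, and ask how many components a given precision requires. This paper studies the question for a Gaussian target. Suppose that $r\geq1$ eigenvalues of its covariance matrix exceed $q$ times the smallest one, by factors $\kappa_1\geq\cdots\geq\kappa_r>1$. Put $D=\sqrt{\kappa_1\cdots\kappa_r}$ and $\ell=1+\ln(1/\delta)/r$, where $\delta\leq1$ is the $L^1$ error. For $q>1$, the least number of components is proved to lie between $c^rD\ell^{r/2}$ and $C^rD\ell^{(r+3)/2}(\ln 2\ell)^{r/2}$, where $c$ depends only on $\kappa_r$ and $C$ only on $q$. For a fixed target, the exponent of $\ln(1/\delta)$ is therefore within $3/2$ of $r/2$. Quadrature gives the exponent $r$, which is optimal when the components share a covariance matrix. Thus unequal covariance matrices lower the exponent as soon as $r\geq4$, and nearly halve it for large $r$. The construction rests on a sparse approximate partition of unity by Gaussians with positive weights.
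\end{abstract}
\vskip 0.3cm\hskip 0.3cm
\textit{Keywords:} Gaussian mixture distribution, Condition number, Number of components, Partition of unity, Chance constrained program

\section{Introduction}

Gaussian mixture distribution (GMD) is a convenient input model for a chance constrained program (CCP). \cite{hu2022} show that a linear chance constraint under a GMD has an analytical form, and solve the resulting program by branch-and-bound. \cite{pang2023} extend the approach to quadratic randomness by treating the quadratic form as normal within each component. To make this step accurate, they propose to bound the condition numbers of the components' covariance matrices, a restriction also used in covariance estimation (\cite{won2013}). Their Theorem 3 shows that such mixtures can still approximate any Riemann integrable density in $L^1$. It gives no estimate of the number of components, and they leave that estimate as an open question. The number matters because their bound on the work of the branch-and-bound algorithm is exponential in it.

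We study the question for a Gaussian target. Without the constraint one component is enough, so every further component is a cost of the constraint. More specifically, call
\[
p^*(z)=\sum_{i=1}^K\pi_i\,p(z|\mu_i,\Sigma_i),\qquad \pi_i>0,\quad \sum_{i=1}^K\pi_i=1,
\]
a \emph{$q$-GMD} if each $\Sigma_i$ is positive definite with condition number at most $q$. Here $p(z|\mu,\Sigma)$ is the Gaussian density with mean $\mu$ and covariance matrix $\Sigma$. For a density $f$ on $\R^m$ and $0<\delta\leq1$, define
\[
K_q(f,\delta)=\min\left\{K:\ \|f-p^*\|_1\leq\delta\mbox{ for some $q$-GMD $p^*$ with $K$ components}\right\}.
\]
Let $K_q^{\rm com}(f,\delta)$ be the same minimum under the further restriction $\Sigma_1=\cdots=\Sigma_K$. For $f=p(\cdot|\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\geq\cdots\geq\lambda_m>0$, put
\[
\kappa_j=\frac{\lambda_j}{q\lambda_m},\qquad r=r(\Sigma)=\#\{j:\kappa_j>1\}.
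\]
If $r=0$, then $f$ is itself a $q$-GMD. We assume $r\geq1$ and write
\[
D=\prod_{j=1}^r\sqrt{\kappa_j},\qquad L=\ln\frac1\delta,\qquad \ell=1+\frac Lr.
\]

The existing quantitative theory mostly concerns location mixtures, whose components share a covariance matrix. \cite{ghosal2001} obtain approximations of logarithmic size by moment matching, and \cite{saha2020} develop the method in several dimensions. \cite{wu2010} use Gauss--Hermite quadrature for a Gaussian target. Applied in the $r$ directions that violate the constraint, these methods give $K_q(f,\delta)=O(L^r)$ for fixed $f$, which is the best earlier bound known to us. The closest work is \cite{ma2024}. They prove, by a rank argument for trigonometric moment matrices, that order $L$ is also necessary in one dimension when the common variance is fixed. At constant precision in high dimension, soft covering (\cite{wyner1975}, \cite{han1993}) relates the logarithm of the size of a location mixture to a mutual information, which here equals $\ln D$. In nonlinear filtering, a Gaussian is split into narrower ones by numerically designed univariate rules, applied in one direction after another (see, e.g., \cite{kulik2024} and \cite{mikhin2026}).

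These results suggest the answer $L^r$, since freeing the covariance matrices only multiplies the number of parameters by a constant. We show that this answer is wrong. Our contributions are the following.

$\centerdot$ For a Gaussian target with $\kappa_r\geq\vartheta>1$, we prove $K_q(f,\delta)\geq c^rD\ell^{r/2}$, where $c$ depends only on $\vartheta$. The components may have arbitrary and different scales and orientations (Theorem \ref{lower}).

$\centerdot$ For a Gaussian target and $q\geq\vartheta>1$, we construct a $q$-GMD showing that $K_q(f,\delta)\leq C^rD\ell^{(r+3)/2}(\ln2\ell)^{r/2}$, where $C$ depends only on $\vartheta$ (Theorem \ref{upper}). This is the main result. It determines the exponent of $L$ up to $3/2$ in every dimension. For a fixed target with $r\geq4$ it beats every location mixture by a power of $L$, because $K_q^{\rm com}(f,\delta)$ has order $L^r$.

$\centerdot$ For a fixed GMD target, the upper exponent holds with the largest $r$ among its components. The lower exponent holds with the $r$ of any component that is strictly the widest in some direction (Corollary \ref{mixture}).

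The construction starts from the periodization of a Gaussian over a lattice, a standard approximate partition of unity (\cite{mazya2007}, \cite{lanzara2007}). Its error has roughly $L^{r/2}$ relevant Fourier coefficients. However, the corresponding frequencies have only $O(L)$ distinct lengths, as in the lattice example of \cite{erdos1946} for distinct distances. Hence $O(L)$ concentric Gaussians of different widths can cancel all of these coefficients. Some of them have negative weights. We remove the negative weights by a telescoping identity that needs only univariate quadrature, at the cost of a factor of order $\sqrt L$ for each fixed $r$.

Section 2 proves the lower bounds, and Section 3 gives the construction. Section 4 treats GMD targets and the consequences for CCP. Section 5 concludes with what remains open.

\section{Lower Bounds on the Number of Components}

Translations, rotations and dilations preserve both $L^1$ distances between densities and condition numbers. In the proofs of Sections 2 and 3 we therefore assume
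\begin{equation}\label{normal}
\mu=0,\qquad \Sigma={\rm diag}(\lambda_1,\cdots,\lambda_m),\qquad q\lambda_m=1.
\end{equation}
Under $f$, the vector $x=(z_1,\cdots,z_r)$ then has covariance matrix $\Delta={\rm diag}(\kappa_1,\cdots,\kappa_r)$, and the other coordinates have variances in $[1/q,1]$.

We write $g_S=p(\cdot|0,S)$, and $\phi_s$ for the centered univariate normal density with variance $s$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the volume of a set, and $\preceq$ is the semidefinite order. Let $\mathscr B\subset\R^r$ be the centered ball of radius $\sqrt r$. It contains $[-1,1]^r$, and $g_I\geq(2\pi e)^{-r/2}$ on it, so
\begin{equation}\label{ball}
2^r\leq|\mathscr B|\leq(2\pi e)^{r/2}.
\end{equation}

\subsection{Weight of the Wide Components}

The constraint puts no bound on the scale of a component. However, a component that is wide in one direction must also be too wide in the thinnest direction of the target.

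\begin{lemma}\label{wide}
For each $t>1$ there are $a\in(0,1)$ and $C_1>0$, depending only on $t$, with the following property. If (\ref{normal}) holds and $p^*$ is a $q$-GMD with $\|f-p^*\|_1\leq\delta\leq1$, then the components whose covariance matrix has an eigenvalue larger than $t$ have total weight $W\leq C_1\delta^a$.
\end{lemma}

\begin{proof}
Let $G(u)$ be the probability that a standard normal variable exceeds $u$ in absolute value. Under each of these components, $z_m$ has variance larger than $t/q=t\lambda_m$. A normal variable of given variance is least likely to leave a symmetric interval when its mean is zero. The event $|z_m|>u\sqrt{\lambda_m}$ therefore gives
\[
W\,G(u/\sqrt t)\leq G(u)+\delta.
\]
Take $u=\sqrt{2L}$, so that $G(u)\leq e^{-u^2/2}=\delta$. The function $G(v)\exp(\sqrt t\,v^2/2)$ is positive and continuous on $[0,\infty)$ and tends to infinity, so it has a positive minimum $c_t$. Thus $G(u/\sqrt t)\geq c_t\delta^{1/\sqrt t}$, and we may take $a=1-1/\sqrt t$ and $C_1=2/c_t$.
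\end{proof}

\subsection{Components with Arbitrary Covariance Matrices}

After division by the target density, the remaining components become bumps whose sum is close to one. The next lemma shows that the centers of such bumps must fill the region, whatever their heights are.

\begin{lemma}\label{bumps}
Let $\mathscr E\subset\R^r$ be a centered ellipsoid containing $\mathscr B$, let $\beta>0$, and let
\[
F(x)=\sum_{i=1}^Kw_i\,e^{-\frac12(x-\nu_i)^\top H_i(x-\nu_i)},\qquad w_i>0,\quad \beta I\preceq H_i\preceq I.
\]
If $\int_{2\mathscr E}|F-1|\leq|\mathscr E|/4$, then $K\geq\frac13(\beta/8)^r|\mathscr E|/|\mathscr B|$.
\end{lemma}

\begin{proof}
Let $\mathscr U$ be the union of the balls $\nu_i+(8/\beta)\mathscr B$, and let $x\notin\mathscr U$. The $i$th term of $F$ at $x+y$ equals its value at $x$ times $\exp(v^\top y-\frac12y^\top H_iy)$, where $v=H_i(\nu_i-x)$ and $|v|\geq8\sqrt r$. The ball with center $\frac34\sqrt r\,v/|v|$ and radius $\frac14\sqrt r$ lies in $\mathscr B$. On this ball $v^\top y\geq4r$ and $y^\top H_iy\leq r$. Summing over $i$, we obtain
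\[
\frac1{|\mathscr B|}\int_{\mathscr B}F(x+y)\,dy\geq4^{-r}e^{7r/2}F(x)\geq8^rF(x).
\]
Since $\mathscr E+\mathscr B\subseteq2\mathscr E$, integration over $x$ gives
\[
\int_{\mathscr E\setminus\mathscr U}F\leq8^{-r}\int_{2\mathscr E}F\leq8^{-r}\left(2^r+\frac14\right)|\mathscr E|\leq\frac9{32}|\mathscr E|.
\]
Hence $|\mathscr E\setminus\mathscr U|\leq(\frac9{32}+\frac14)|\mathscr E|\leq\frac23|\mathscr E|$. It follows that $K(8/\beta)^r|\mathscr B|\geq|\mathscr U|\geq|\mathscr E|/3$.
\end{proof}

\begin{theorem}\label{lower}
Let $q\geq1$, let $f$ be a Gaussian density with $r\geq1$, and let $0<\delta\leq1$. Then
\begin{equation}\label{crude}
K_q(f,\delta)\geq\tfrac14(500e)^{-r/2}D.
\end{equation}
If $\kappa_r\geq\vartheta>1$, then there is $c>0$, depending only on $\vartheta$, such that
\[
K_q(f,\delta)\geq c^rD\,\ell^{r/2}.
\]
\end{theorem}

\begin{proof}
Let $p^*$ be a $q$-GMD with $K$ components and $\|f-p^*\|_1\leq\delta$.

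We first prove (\ref{crude}). The slab $|z_m|\leq2\sqrt{\lambda_m}$ has probability at least $0.95$ under $f$. If a component has an eigenvalue larger than $100$, then its variance along $z_m$ exceeds $100\lambda_m$, and it gives the slab probability at most $4/(10\sqrt{2\pi})<0.2$. For each of the other components, consider the cylinder of points $z$ whose first $r$ coordinates lie within distance $\sqrt{500r}$ of those of its mean. By Markov's inequality, the component puts probability at most $0.2$ outside its cylinder.

Thus the slab with all the cylinders removed has probability at most $0.2$ under $p^*$, and at most $0.2+\delta/2\leq0.7$ under $f$. So the cylinders together have probability at least $1/4$ under $f$. By (\ref{ball}), each of them has probability at most
\[
(2\pi)^{-r/2}D^{-1}500^{r/2}|\mathscr B|\leq(500e)^{r/2}/D,
\]
and (\ref{crude}) follows.

For the second bound, apply Lemma \ref{wide} with $t=(1+\vartheta)/2$. Delete the components that have an eigenvalue larger than $t$, take the marginal on the first $r$ coordinates, and convolve with $g_I$. The last two operations do not increase $L^1$ distances. We obtain a positive combination $\tilde p$ of at most $K$ Gaussian densities, with covariance matrices $I\preceq S_i\preceq(1+t)I$, such that
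\[
\|\tilde p-g_{\Delta+I}\|_1\leq\eta:=(1+C_1)\delta^a.
\]
The ratio $F=\tilde p/g_{\Delta+I}$ has the form required in Lemma \ref{bumps}, with
\[
H_i=S_i^{-1}-(\Delta+I)^{-1},\qquad \beta=\frac1{1+t}-\frac1{1+\vartheta}>0.
\]
Let $u=aL/(6r)=a(\ell-1)/6$. Since $L\geq\ell-1$, there is $\ell_0\geq2$, depending only on $\vartheta$, such that $\ell\geq\ell_0$ implies
\[
u\geq1\qquad\mbox{and}\qquad \eta e^{3ur}=(1+C_1)\delta^{a/2}\leq\frac14.
\]
If $\ell<\ell_0$, the claim follows from (\ref{crude}). Otherwise let $\mathscr E=\sqrt u\,(\Delta+I)^{1/2}\mathscr B$, which contains $\mathscr B$. On $2\mathscr E$ we have $g_{\Delta+I}\geq(2\pi)^{-r/2}\det(\Delta+I)^{-1/2}e^{-2ur}$. Also $|\mathscr E|\geq2^r\det(\Delta+I)^{1/2}$ by (\ref{ball}). Therefore
\[
\int_{2\mathscr E}|F-1|\leq\eta\,(\pi/2)^{r/2}e^{2ur}|\mathscr E|\leq\eta e^{3ur}|\mathscr E|\leq\frac{|\mathscr E|}4.
\]
Lemma \ref{bumps} gives $K\geq\frac13(\beta/8)^ru^{r/2}D$. As $u\geq a\ell/12$, this proves the claim.
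\end{proof}

\subsection{Components with a Common Covariance Matrix}

When the covariance matrices coincide, the exponent in Theorem \ref{lower} can be doubled. The following benchmark is a routine multivariate version of the argument of \cite{ma2024}.

\begin{proposition}\label{common}
Fix $q\geq1$ and a Gaussian density $f$ with $r\geq1$. There is $c>0$, depending on $f$ and $q$, such that $K_q^{\rm com}(f,\delta)\geq cL^r$ for all sufficiently small $\delta$.
\end{proposition}

The proof is given in Appendix A. The next section shows that, for $q>1$ and $r\geq4$, the conclusion fails once the covariance matrices may differ.

\section{Construction of a GMD with Few Components}

We first reduce the problem to approximating the constant function by a periodic positive sum of Gaussians. We then construct such a sum with few terms per period, and count the components of the resulting GMD.

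\subsection{Reduction to a Partition of Unity}

We need a lattice of frequencies whose squared lengths are integers and which has no short vectors. For fixed $r$, a multiple of $\Z^r$ would do. The following standard lemma, proved in Appendix B, keeps the constants exponential in $r$.

\begin{lemma}\label{lattice}
There is a sublattice $\Gamma\subseteq\Z^r$ of index at most $2\cdot5^r$ such that $|v|^2>r$ for every nonzero $v\in\Gamma$.
\end{lemma}

Given $\gamma\geq8$, let $h=\pi\sqrt{2/\gamma}$ and $\Lambda=h\Gamma^*$, where $\Gamma^*$ is the dual lattice. Then $\Lambda\supseteq h\Z^r$, and the volume $V$ of a fundamental cell of $\Lambda$ satisfies
\begin{equation}\label{cell}
V^{-1}\leq2\cdot5^rh^{-r}\leq2(2\gamma)^{r/2}.
\end{equation}
Define the periodization $\Pi_\gamma\psi(x)=V\sum_{y\in\Lambda}\psi(x-y)$. By the Poisson summation formula,
\begin{equation}\label{poisson}
\Pi_\gamma g_S(x)=\sum_{v\in\Gamma}e^{-\gamma v^\top Sv}\,e^{2\pi{\rm i}v^\top x/h}.
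\end{equation}
Since $\sum_{k\in\Z}e^{-k^2}<1.8$, for every $M\geq r$ we have
\begin{equation}\label{tail}
\sum_{v\in\Z^r,\ |v|^2\geq M}e^{-\gamma|v|^2/2}\leq2^re^{-(\gamma/2-1)M}\leq e^{-\gamma M/4}.
\end{equation}
In particular, by Lemma \ref{lattice},
\begin{equation}\label{flat}
|\Pi_\gamma g_S-1|\leq e^{-\gamma r/4}\quad\mbox{and}\quad\Pi_\gamma g_S\leq2\qquad\mbox{whenever }S\succeq\tfrac12I.
\end{equation}

\begin{lemma}\label{transfer}
Let $q\geq1$, $\gamma\geq8$ and $0<\delta\leq1$, and let $f$ be a Gaussian density with $r\geq1$. Suppose that
\[
\psi(x)=\sum_{i=1}^Jw_i\,g_{S_i}(x-\nu_i),\qquad w_i>0,\quad \max\left\{\tfrac12,\tfrac1q\right\}I\preceq S_i\preceq I,
\]
satisfies $|\Pi_\gamma\psi-1|\leq\delta/4$ on $\R^r$. Then
\[
K_q(f,\delta)\leq4JD\,(64\pi e\,\gamma\ell)^{r/2}.
\]
If $J=1$, the same bound holds for $K_q^{\rm com}(f,\delta)$.
\end{lemma}

\begin{proof}
Let $Q=(I-\Delta^{-1})^{1/2}$. The function
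\[
g_\Delta(x)\,(\Pi_\gamma\psi)(Qx)=\sum_{i=1}^J\ \sum_{\zeta\in\nu_i+\Lambda}Vw_i\,g_\Delta(x)\,g_{S_i}(Qx-\zeta)
\]
is within $\delta/4$ of $g_\Delta$ in $L^1$. The term $(i,\zeta)$ is a positive multiple of a Gaussian density with inverse covariance matrix $\Delta^{-1}+QS_i^{-1}Q$. Since $\Delta^{-1}+Q^2=I$ and $I\preceq S_i^{-1}\preceq qI$, its covariance matrix has all eigenvalues in $[1/q,1]$. The integral of this term is $Vw_i\,g_{R_i}(\zeta)$, where
\[
R_i=S_i+Q\Delta Q=S_i+\Delta-I,\qquad \tfrac12I\preceq R_i\preceq\Delta.
\]

Keep only the terms with $\zeta^\top R_i^{-1}\zeta\leq16r\ell$. A discarded term satisfies $g_{R_i}(\zeta)\leq2^{r/2}e^{-4r\ell}g_{2R_i}(\zeta)$. Moreover, $\sum_iw_i$ is the mean value of $\Pi_\gamma\psi$ and is thus at most $5/4$. By (\ref{flat}), the discarded terms have total integral at most
\[
\frac54\cdot2\cdot2^{r/2}e^{-4r\ell}=\frac52\,2^{r/2}e^{-4r}\delta^4\leq\frac\delta4.
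\]
A retained term satisfies $g_{16\ell R_i}(\zeta)\geq(32\pi e\ell)^{-r/2}/D$. By (\ref{flat}) and (\ref{cell}), the number of retained terms for each $i$ is at most
\[
2V^{-1}D(32\pi e\ell)^{r/2}\leq4D(64\pi e\,\gamma\ell)^{r/2}.
\]

The retained sum is within $\delta/2$ of $g_\Delta$, and normalizing it to a density changes it by at most $\delta/2$. Finally, multiply it by $\prod_{j>r}\phi_{\lambda_j}(z_j)$. The result is within $\delta$ of $f$. All its covariance matrices have eigenvalues in $[1/q,1]$, and they depend only on $i$.
\end{proof}

The simplest choice is $\psi=g_I$ with $\gamma=8\ell$. By (\ref{flat}) its error is at most $e^{-2r}\delta^2\leq\delta/4$, so
\begin{equation}\label{plain}
K_q(f,\delta)\leq K_q^{\rm com}(f,\delta)\leq4(512\pi e)^{r/2}D\,\ell^r.
\end{equation}
This recovers the quadrature rate and shows that Proposition \ref{common} is sharp. It gains precision by refining the lattice in all $r$ directions. We now keep the lattice coarse and vary the covariance matrices instead.

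\subsection{A Sparse Partition of Unity with Positive Weights}

\begin{proposition}\label{partition}
Let $0<\epsilon\leq1/6$, let $n$ be a positive integer with $N:=n^2\geq r$, and let
\[
\gamma=\frac2\epsilon\ln\frac{4N}r.
\]
There is a function $\psi(x)=\sum_{i=1}^Jw_i\,g_{S_i}(x-\nu_i)$ with $J\leq3rn^3$, positive weights $w_i$, and diagonal matrices $(1-3\epsilon)I\preceq S_i\preceq I$, such that
\[
|\Pi_\gamma\psi(x)-1|\leq4^{2-N}\qquad\mbox{for all }x\in\R^r.
\]
\end{proposition}

\begin{proof}
Note that $\gamma\geq12\ln4>8$.

\emph{Step 1: cancellation with signed weights.} Put
\[
\rho=e^{-\gamma\epsilon}=\left(\frac r{4N}\right)^2\leq\frac1{16},\qquad y_*=e^{-\gamma},\qquad y_-=\frac{y_*}\rho,\qquad y_+=\frac{y_*}{\rho^2}.
\]
Let $T_N$ be the Chebyshev polynomial of degree $N$, and let $y_0<\cdots<y_N$ be the images in $[y_-,y_+]$ of its $N+1$ extremal points in $[-1,1]$ under the affine map between these intervals. Write $y_j=e^{-\gamma s_j}$, so that $1-2\epsilon\leq s_j\leq1-\epsilon$.

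Let $P_0,\cdots,P_N$ be the Lagrange polynomials of these nodes. Since $y_*<y_0$, the numbers $P_j(y_*)$ alternate in sign. The rescaled $T_N$ takes alternating values $\pm1$ at the nodes, so interpolating it gives
\[
\sum_{j=0}^N|P_j(y_*)|=T_N\!\left(\frac{y_++y_--2y_*}{y_+-y_-}\right)\leq T_N\!\left(\frac{1+\rho}{1-\rho}\right)\leq\left(\frac{1+\sqrt\rho}{1-\sqrt\rho}\right)^N\leq e^{3N\sqrt\rho}=e^{3r/4}.
\]
Here we used that $T_N(u)$ is increasing and at most $(u+\sqrt{u^2-1})^N$ for $u\geq1$. Define $b_j=P_j(y_*)(y_*/y_j)^r$. Then
\begin{equation}\label{small}
\sum_{j=0}^N|b_j|\leq\rho^re^{3r/4}\leq4^{-r}.
\end{equation}
Interpolation is exact for the polynomial $y^{k-r}$ when $0\leq k-r\leq N$. Hence
\begin{equation}\label{shell}
y_*^k=\sum_{j=0}^Nb_jy_j^k,\qquad k=r,\cdots,r+N.
\end{equation}

Now consider
\[
\psi_0=g_I-\sum_{j=0}^Nb_j\,g_{s_jI}.
\]
By (\ref{poisson}), the Fourier coefficient of $\Pi_\gamma\psi_0$ at $v\in\Gamma$ is $y_*^k-\sum_jb_jy_j^k$, where $k=|v|^2$ is an integer. At $v=0$ it equals $b:=1-\sum_jb_j\geq3/4$. By Lemma \ref{lattice} and (\ref{shell}), it vanishes at every other $v\in\Gamma$ with $|v|^2\leq r+N$. As all $s_j\geq1/2$, inequalities (\ref{tail}) and (\ref{small}) give
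\begin{equation}\label{err1}
|\Pi_\gamma\psi_0-b|\leq\tfrac54e^{-\gamma N/4}\leq4^{-N}.
\end{equation}

\emph{Step 2: reduction of the negative terms to one dimension.} Let $\mathscr J=\{j:b_j>0\}$. By (\ref{small}), $\sum_{j\in\mathscr J}2^rb_j\leq1/2$. We regroup $\psi_0$ as
\begin{equation}\label{regroup}
\psi_0=\Bigl(1-\sum_{j\in\mathscr J}2^rb_j\Bigr)g_I+\sum_{j\notin\mathscr J}|b_j|\,g_{s_jI}+\sum_{j\in\mathscr J}2^rb_j\left(g_I-2^{-r}g_{s_jI}\right).
\end{equation}
Only the last sum contains negative weights. For $s=s_j$, we change the factors $\phi_1$ of $g_I$ into $\frac12\phi_s$ one at a time. This gives the telescoping identity
\begin{equation}\label{telescope}
g_I(x)-2^{-r}g_{sI}(x)=\sum_{k=1}^r2^{1-k}\Bigl(\phi_1(x_k)-\tfrac12\phi_s(x_k)\Bigr)\prod_{i<k}\phi_s(x_i)\prod_{i>k}\phi_1(x_i).
\end{equation}
Each summand is Gaussian in all coordinates but one, and only that coordinate needs to be discretized.

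\emph{Step 3: positive univariate quadrature.} Let $t=1-3\epsilon\geq1/2$. For $1-2\epsilon\leq s\leq1$ and $\xi\in\R$, define
\[
\tilde\phi_s(\xi)=\frac hn\sum_{u\in(h/n)\Z}\phi_{s-t}(u)\,\phi_t(\xi-u).
\]
We have $\phi_{s-t}(u)\phi_t(\xi-u)=\phi_s(\xi)\,\phi_\tau(u-(s-t)\xi/s)$ with $\tau=t(s-t)/s\geq\epsilon/2$. Since $\gamma\tau\geq\ln4$, Poisson summation in $u$ yields
\begin{equation}\label{relative}
\left|\frac{\tilde\phi_s(\xi)}{\phi_s(\xi)}-1\right|\leq2\sum_{k\geq1}e^{-\gamma\tau Nk^2}\leq3\cdot4^{-N}.
\end{equation}
Moreover, $\epsilon\leq s-t\leq3\epsilon=1-t$ implies $\phi_{1-t}\geq3^{-1/2}\phi_{s-t}>\frac12\phi_{s-t}$. Hence all the weights in
\[
\tilde\phi_1(\xi)-\tfrac12\tilde\phi_s(\xi)=\frac hn\sum_{u\in(h/n)\Z}\left(\phi_{1-t}(u)-\tfrac12\phi_{s-t}(u)\right)\phi_t(\xi-u)
\]
are positive, and they are summable.

Substitute (\ref{telescope}) into (\ref{regroup}), and replace each factor $\phi_1(x_k)-\frac12\phi_{s_j}(x_k)$ by $\tilde\phi_1(x_k)-\frac12\tilde\phi_{s_j}(x_k)$. Call the result $\psi_1$. It is a positive combination of Gaussian densities whose covariance matrices are diagonal, with entries in $[t,1]$.

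By (\ref{relative}), the replacement changes the $k$th summand of (\ref{telescope}) by at most $3\cdot4^{-N}2^{1-k}(g_{S'}+\frac12g_{S''})$, for some matrices $S',S''\succeq\frac12I$. By (\ref{flat}), the periodization of this bound is at most $9\cdot4^{-N}2^{1-k}$. Summing over $k$ and $j$, we obtain
\begin{equation}\label{err2}
|\Pi_\gamma\psi_1-\Pi_\gamma\psi_0|\leq18\cdot4^{-N}\sum_{j\in\mathscr J}2^rb_j\leq9\cdot4^{-N}.
\end{equation}

\emph{Step 4: counting the terms.} The Gaussians that come from a pair $(j,k)$ share a covariance matrix. Their means are $ue_k$ with $u\in(h/n)\Z$, where $e_k$ is the $k$th unit vector. Since $he_k\in\Lambda$, we may reduce $u$ modulo $h$ and merge equal terms without changing $\Pi_\gamma\psi_1$. This leaves $n$ terms for each pair, and at most $1+(N+1)rn\leq3rn^3$ terms in all.

Let $\psi$ be the merged sum divided by $b$. By (\ref{err1}) and (\ref{err2}), $|\Pi_\gamma\psi-1|\leq\frac43\cdot10\cdot4^{-N}\leq4^{2-N}$.
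\end{proof}

In Proposition \ref{partition} the error is exponentially small in $N$, while the number of Gaussians per cell is $O(rN^{3/2})$ and the lattice is refined only logarithmically. Since $\epsilon$ is arbitrary, the covariance matrices can be kept in any fixed neighborhood of the identity.

\subsection{Number of Components}

\begin{theorem}\label{upper}
Let $q\geq\vartheta>1$, and let $f$ be a Gaussian density with $r\geq1$. There is $C$, depending only on $\vartheta$, such that for all $0<\delta\leq1$,
\[
K_q(f,\delta)\leq C^rD\,\ell^{(r+3)/2}(\ln2\ell)^{r/2}.
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{partition} with $\epsilon=\min\{\frac16,\frac13(1-1/\vartheta)\}$ and $n=\lceil2\sqrt{r\ell}\,\rceil$. Then $1-3\epsilon\geq\max\{1/2,1/q\}$. Also $N\geq4+4L$, so $4^{2-N}\leq\delta/4$ and Lemma \ref{transfer} applies. Since $n\leq3\sqrt{r\ell}$, we have
\[
J\leq81r^{5/2}\ell^{3/2},\qquad \gamma\leq\frac2\epsilon\ln36\ell\leq\frac{12}\epsilon\ln2\ell.
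\]
Consequently,
\[
K_q(f,\delta)\leq324\,r^{5/2}\left(\frac{768\pi e}\epsilon\right)^{r/2}D\,\ell^{(r+3)/2}(\ln2\ell)^{r/2}.\qedhere
\]
\end{proof}

Theorems \ref{lower} and \ref{upper}, Proposition \ref{common} and (\ref{plain}) combine as follows.

\begin{corollary}\label{summary}
Let $f$ be a Gaussian density with $r\geq1$, and let $\min\{q,\kappa_r\}\geq\vartheta>1$. Then for $0<\delta\leq1$,
\[
\ln K_q(f,\delta)=\frac12\sum_{j=1}^r\ln(\kappa_j\ell)+O\left(\ln\ell+r\ln\ln16\ell\right),
\]
where the implied constant depends only on $\vartheta$. If $f$ and $q$ are fixed and $\delta\rightarrow0$, then
\[
\frac r2-o(1)\leq\frac{\ln K_q(f,\delta)}{\ln L}\leq\min\left\{r,\frac{r+3}2\right\}+o(1),\qquad \frac{\ln K_q^{\rm com}(f,\delta)}{\ln L}\rightarrow r.
\]
\end{corollary}

For fixed $\vartheta$, the first formula determines $\ln K_q(f,\delta)$ up to a factor $1+o(1)$ whenever $r$ and $\ell$ both tend to infinity. The ambient dimension $m$ does not appear. As an example of the second formula, for $r=29$ the exponent of $L$ lies between $14.5$ and $16$, whereas location mixtures have exponent $29$.

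\section{Implications for GMD Inputs and CCP}

\subsection{Targets with Several Components}

The simulations of \cite{pang2023} fit a constrained GMD to a target that is itself a GMD with ill-conditioned components. Our bounds extend to such targets in the following form.

\begin{corollary}\label{mixture}
Fix $q>1$ and a GMD $f=\sum_{i=1}^k\pi_ip(\cdot|\mu_i,\Sigma_i)$ with positive weights and positive definite covariance matrices. Let $r_i=r(\Sigma_i)$ and $\bar r=\max_ir_i$. As $\delta\rightarrow0$,
\[
K_q(f,\delta)=O\left(L^{(\bar r+3)/2}(\ln L)^{\bar r/2}\right).
\]
If some vector $u$ satisfies $u^\top\Sigma_1u>u^\top\Sigma_iu$ for all $i\neq1$, then $K_q(f,\delta)\geq cL^{r_1/2}$ for small $\delta$, where $c>0$ depends on $f$ and $q$.
\end{corollary}

\begin{proof}
For the upper bound, keep the components with $r_i=0$ and apply Theorem \ref{upper} to each of the others.

For the lower bound we may assume $r_1\geq1$ and $|u|=1$. Consider the window $w(z)=p(z|Ru,\sigma I)$. For every $\mu$ and $S$,
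\[
w(z)\,p(z|\mu,S)=g_{S+\sigma I}(Ru-\mu)\,p(z|\mu',S'),\qquad S'=(S^{-1}+\sigma^{-1}I)^{-1},
\]
with a suitable $\mu'$. The map $S\mapsto S'$ does not increase the ratio of a larger eigenvalue to a smaller one. So the product of $w$ and a $q$-GMD is a multiple of a $q$-GMD with the same number of components.

As $\sigma\rightarrow\infty$, we have $\Sigma_1'\rightarrow\Sigma_1$ and
\[
\beta_i:=\tfrac12u^\top(\Sigma_i+\sigma I)^{-1}u=\frac1{2\sigma}-\frac{u^\top\Sigma_iu}{2\sigma^2}+O(\sigma^{-3}).
\]
Fix $\sigma$ so large that $r(\Sigma_1')=r_1$ and $\beta_1<\beta_i$ for all $i\neq1$. The $i$th term of $wf$ has integral $m_i=\exp(-\beta_iR^2+O(R))$ as $R\rightarrow\infty$. Take $R^2=L/(2\beta_1)$, so that $m_1=\delta^{1/2+o(1)}$. If $p^*$ is a $q$-GMD with $\|f-p^*\|_1\leq\delta$, then
\[
\left\|\frac{wp^*}{m_1}-p(\cdot|\mu_1',\Sigma_1')\right\|_1\leq\frac{\|w\|_\infty\delta+\sum_{i\neq1}m_i}{m_1}\leq\delta^{c'}
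\]
for a constant $c'>0$ and all small $\delta$. Normalizing $wp^*/m_1$ to a density at most doubles this error. Since $\Sigma_1'$ does not depend on $\delta$, Theorem \ref{lower} at precision $2\delta^{c'}$ gives the claim.
\end{proof}

If the matrices $\Sigma_i$ are pairwise distinct, then almost every $u$ singles out one widest component. If in addition all $r_i$ equal $r$, the exponent of $L$ again lies between $r/2$ and $(r+3)/2$.

\subsection{Size of the Branch-and-Bound Problem}

The algorithm used by \cite{pang2023} branches over a cube of dimension $K$, and their Proposition 3 bounds the number of sub-problems by a $K$th power. Suppose that $m$ is even, that half of the eigenvalues of a Gaussian input equal $\lambda_m$, and that the other half equal $\kappa q\lambda_m$ with $\kappa>500e$. By (\ref{crude}), even a fit with $L^1$ error $1$ needs
\[
K\geq\frac14\left(\frac\kappa{500e}\right)^{m/4}.
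\]
Thus no procedure for estimating the constrained GMD can both fit this density and keep the dimension of the cube polynomial in $m$.

Further, let $\alpha$ be the allowed violation probability. The sufficient condition $\pi_i\geq2\alpha$ of \cite{hu2022} for convex sub-problems forces $K\leq1/(2\alpha)$. Under the assumptions of Theorem \ref{lower}, it cannot hold once $c^rD\ell^{r/2}>1/(2\alpha)$. Both statements concern fitting the input density in $L^1$. They do not exclude a smaller mixture that is accurate for a particular chance constraint.

\section{Conclusion}

We have bounded the number of components that a condition number constrained GMD needs in order to fit a Gaussian density. When $q$ and $\kappa_r$ are bounded away from one, each eigenvalue above $q\lambda_m$ contributes a factor $\sqrt{\kappa_j\ell}$, up to constants and $\sqrt{\ln2\ell}$, and the remaining uncertainty is a single factor $\ell^{3/2}$. The quadrature rate $L^r$ is optimal for location mixtures, but not for general $q$-GMDs with $q>1$ and $r\geq4$.

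We have not found the exact exponent of $L$, which lies between $r/2$ and $\min\{r,(r+3)/2\}$. The construction needs $q>1$, so it does not cover spherical components, and its constants are too large for it to serve as a practical fitting method. For a GMD target, our lower bound does not account for an ill-conditioned component that is strictly the widest in no direction. These cases remain open.

\section*{Appendix}

\subsection*{Appendix A: Proof of Proposition \ref{common}}

Assume (\ref{normal}) and fix $t\in(1,\kappa_r)$. Let $p^*$ be a $q$-GMD with $K$ components, a common covariance matrix and $\|f-p^*\|_1\leq\delta$. For small $\delta$, Lemma \ref{wide} gives $W<1$, so the common covariance matrix has no eigenvalue larger than $t$. The marginal of $p^*$ on the first $r$ coordinates is thus $\sum_i\pi_ig_S(x-\nu_i)$ with $S\preceq tI$.

Put $R=\Delta-S$, so that $(\kappa_r-t)I\preceq R\preceq\kappa_1I$. The characteristic functions of the two marginals differ by at most $\delta$. Dividing by $e^{-\omega^\top S\omega/2}$ gives
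\begin{equation}\label{cf}
\Bigl|\sum_{i=1}^K\pi_ie^{{\rm i}\omega^\top\nu_i}-e^{-\omega^\top R\omega/2}\Bigr|\leq\delta e^{t|\omega|^2/2},\qquad\omega\in\R^r.
\end{equation}
For a positive integer $M$, define two matrices indexed by $\omega,\omega'\in M^{-1/2}\{1,\cdots,M\}^r$:
\[
A_{\omega\omega'}=\sum_{i=1}^K\pi_ie^{{\rm i}(\omega-\omega')^\top\nu_i},\qquad B_{\omega\omega'}=e^{-(\omega-\omega')^\top R(\omega-\omega')/2}.
\]
The matrix $A$ has rank at most $K$. Since $|\omega-\omega'|^2\leq rM$, inequality (\ref{cf}) bounds the spectral norm of $A-B$ by $M^r\delta e^{trM/2}\leq\delta e^{C_2M}$.

The functions $e^{{\rm i}\omega^\top x}$ are orthogonal on the cube $\mathscr C=[-\pi\sqrt M,\pi\sqrt M]^r$. Hence every complex unit vector $v$ satisfies
\[
v^*Bv=\int_{\R^r}\Bigl|\sum_\omega\bar v_\omega e^{{\rm i}\omega^\top x}\Bigr|^2g_R(x)\,dx\geq|\mathscr C|\min_{\mathscr C}g_R\geq e^{-C_3M}.
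\]
The positive constants $C_2$ and $C_3$ depend only on $f$, $q$ and $t$. For $M=\lfloor L/(2C_2+2C_3)\rfloor$ we have $\delta e^{C_2M}<e^{-C_3M}$. Then $A$ is non-singular, and $K\geq M^r$. \qed

\subsection*{Appendix B: Proof of Lemma \ref{lattice}}

We use the usual averaging argument over linear congruences (see, e.g., \cite{loeliger1997}). The number of $v\in\Z^r$ with $|v|^2\leq r$ is at most
\[
\sum_{v\in\Z^r}e^{r-|v|^2}\leq(1.8e)^r\leq5^r.
\]
By Bertrand's postulate there is a prime $P$ with $5^r<P\leq2\cdot5^r$. Each nonzero vector just counted is nonzero modulo $P$. For $a$ chosen uniformly from $\{0,\cdots,P-1\}^r$, it therefore satisfies $a^\top v\equiv0\pmod P$ with probability $1/P$. By the union bound, there is an $a$ for which none of these vectors does so. The lattice $\Gamma=\{v\in\Z^r:a^\top v\equiv0\pmod P\}$ has index at most $P$ and has the required property. \qed

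\begin{thebibliography}{15}

\bibitem[{Erd\H{o}s(1946)}]{erdos1946}
Erd\H{o}s, P. 1946.
\newblock On sets of distances of $n$ points.
\newblock {\it American Mathematical Monthly\/} {\bf 53}(5) 248--250.

\bibitem[{Ghosal and van der Vaart(2001)}]{ghosal2001}
Ghosal, S., A.~W. van der Vaart. 2001.
\newblock Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities.
\newblock {\it Annals of Statistics\/} {\bf 29}(5) 1233--1263.

\bibitem[{Han and Verd\'u(1993)}]{han1993}
Han, T.~S., S.~Verd\'u. 1993.
\newblock Approximation theory of output statistics.
\newblock {\it IEEE Transactions on Information Theory\/} {\bf 39}(3) 752--772.

\bibitem[{Hu et~al.(2022)Hu, Sun, and Zhu}]{hu2022}
Hu, Z.~L., W.~J. Sun, S.~S. Zhu. 2022.
\newblock Chance constrained programs with Gaussian mixture models.
\newblock {\it IISE Transactions\/} {\bf 54}(12) 1117--1130.

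\bibitem[{Kulik and LeGrand(2024)}]{kulik2024}
Kulik, J., K.~A. LeGrand. 2024.
\newblock Nonlinearity and uncertainty informed moment-matching Gaussian mixture splitting.
\newblock arXiv:2412.00343.

\bibitem[{Lanzara et~al.(2007)Lanzara, Maz'ya, and Schmidt}]{lanzara2007}
Lanzara, F., V.~Maz'ya, G.~Schmidt. 2007.
\newblock Approximate approximations from scattered data.
\newblock {\it Journal of Approximation Theory\/} {\bf 145}(2) 141--170.

\bibitem[{Loeliger(1997)}]{loeliger1997}
Loeliger, H.-A. 1997.
\newblock Averaging bounds for lattices and linear codes.
\newblock {\it IEEE Transactions on Information Theory\/} {\bf 43}(6) 1767--1773.

\bibitem[{Ma et~al.(2024)Ma, Wu, and Yang}]{ma2024}
Ma, Y., Y.~Wu, P.~Yang. 2024.
\newblock On the best approximation by finite Gaussian mixtures.
\newblock arXiv:2404.08913.

\bibitem[{Maz'ya and Schmidt(2007)}]{mazya2007}
Maz'ya, V., G.~Schmidt. 2007.
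\newblock {\it Approximate Approximations\/}.
\newblock American Mathematical Society, Providence, RI.

\bibitem[{Mikhin and Xiourouppa(2026)}]{mikhin2026}
Mikhin, D., A.~Xiourouppa. 2026.
\newblock A flexible and robust approach to univariate Gaussian splitting using parameterised Gaussian mixtures.
\newblock arXiv:2606.01530.

\bibitem[{Pang et~al.(2023)Pang, Zhu, and Hu}]{pang2023}
Pang, X.~C., S.~S. Zhu, Z.~L. Hu. 2023.
\newblock Chance constrained program with quadratic randomness: A unified approach based on Gaussian mixture distribution.
\newblock arXiv:2303.00555.

\bibitem[{Saha and Guntuboyina(2020)}]{saha2020}
Saha, S., A.~Guntuboyina. 2020.
\newblock On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising.
\newblock {\it Annals of Statistics\/} {\bf 48}(2) 738--762.

\bibitem[{Won et~al.(2013)Won, Lim, Kim, and Rajaratnam}]{won2013}
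Won, J.-H., J.~Lim, S.-J. Kim, B.~Rajaratnam. 2013.
\newblock Condition-number-regularized covariance estimation.
\newblock {\it Journal of the Royal Statistical Society, Series B\/} {\bf 75}(3) 427--450.

\bibitem[{Wu and Verd\'u(2010)}]{wu2010}
Wu, Y., S.~Verd\'u. 2010.
\newblock The impact of constellation cardinality on Gaussian channel capacity.
\newblock {\it 48th Annual Allerton Conference on Communication, Control, and Computing\/}. 620--628.

\bibitem[{Wyner(1975)}]{wyner1975}
Wyner, A.~D. 1975.
\newblock The common information of two dependent random variables.
\newblock {\it IEEE Transactions on Information Theory\/} {\bf 21}(2) 163--179.

\end{thebibliography}
\end{document}
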